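# Counting Every Subgraph with Predictions in Graph Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a heavy edge oracle helps when counting copies of an arbitrary fixed connected graph $H$ in one pass over a graph stream. Chen et al. (2022) introduced this model and gave algorithms for triangles and four cycles. We show that the answer for general $H$ is governed by a single parameter $\sigma(H)$. If the oracle marks the edges that lie in more than a $1/K$ fraction of the copies, then $\tilde O(K+m/K^{1/\sigma})$ space suffices on every graph with $m$ edges. Consequently, every pattern can be counted in $\tilde O(m^{\sigma/(\sigma+1)})$ space.

We prove a matching lower bound for every labelled pattern, and for unlabelled cycles, cliques, bicliques and almost all graphs. For some patterns the lower bound uses deletions when $K$ is large. The parameter equals $\lceil k/2\rceil$ for the $k$-cycle and $k-1$ for the $k$-clique. For almost every $H$ it is the number of vertices minus the domination number. Our algorithm tolerates noisy predictions. It also gives tight bounds without any oracle, in terms of the largest fraction of copies that share an edge.

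## 1 Introduction

Estimating the number of copies of a small pattern is a basic task on graph streams, with uses in motif analysis and join size estimation. Sublinear algorithms for it usually sample, and sampling fails when a few *heavy edges* carry many of the copies. One such edge already forces linear space for triangles in one pass (Braverman et al., 2013). For cycles of length five or more, no constant number of passes gives sublinear space (Kallaugher et al., 2019).

Chen et al. (2022) proposed to let a trained predictor point out the heavy edges as they arrive. They obtained one-pass algorithms for triangles and four cycles, and a lower bound for triangles. The approach has since been developed for triangles in practice (Boldrin & Vandin, 2024). For larger patterns, however, copies can also concentrate on vertices and on sets of vertices, about which the oracle says nothing. The tight sketching bound of Kallaugher et al. (2018) for general patterns avoids this difficulty by assuming bounded degree.

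This leaves the central question about the model open: *once the heavy edges are known, how much space does it take to count a given pattern?*

### 1.1 Results and Comparison to Previous Work

Fix a connected graph $H$ with $k\ge3$ vertices. The input $G$ has $n$ vertices, at most $m$ edges and $T$ copies of $H$. Of these copies, $N_e$ contain the edge $e$. There are two standard versions of the problem.

- In the *unlabelled* version, a copy is a subgraph isomorphic to $H$.
- In the *labelled* version, $V(G)$ is split into known classes $V_v$, one for each $v\in V(H)$. Edges join $V_u$ to $V_v$ only if $uv\in E(H)$, and a copy takes one vertex from each class. This is join size estimation for binary relations.

Our algorithms solve both versions. Their space depends on the following parameter.

**Definition 1.1.** For a nonempty $C\subseteq V(H)$ that induces a connected subgraph, let
$$\tau(C)=\min\Big\{\sum_{v\in C}y_v\ :\ y\ge 0,\ \sum_{v\in f\cap C}y_v\ge1\text{ for every edge $f$ of $H$ that meets }C\Big\}.$$
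Define $\sigma=\sigma(H)=\max_C\tau(C)$.

Thus $\tau(V(H))$ is the fractional vertex cover number $\tau^*(H)$. A smaller set can have a larger value, because it must cover the edges that leave it. By duality, $\tau(C)$ is the weight of a packing of edges and odd cycles (Appendix A). We call $H$ *integral* if $\sigma$ is attained by a packing without cycles. All bipartite graphs, cycles and cliques are integral, and so are almost all graphs.

#### 1.1.1 Perfect Oracle

The perfect oracle with threshold $\rho$ reports whether $N_e>\rho$. With $\rho=T/K$ it marks $O(K)$ edges.

**Theorem 1.2.** *For every $K\ge1$ there is a one-pass algorithm that, given the perfect oracle with threshold $T/K$, returns a $(1\pm\epsilon)$-approximation of $T$ with probability at least $7/10$ in space $\tilde O(K+m/K^{1/\sigma})$. It works in arbitrary order streams, even with deletions.*

**Theorem 1.3.** *For every $H$ there are constants $c,\epsilon>0$ such that any one-pass algorithm with this oracle and this guarantee for the labelled problem uses $\Omega(K+m/K^{1/\sigma})$ bits. This holds*

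1. *in insertion-only streams, for $K\le m^{1/c}$;*
2. *in insertion-only streams, for all $K\le m/c$, if $H$ is integral;*
3. *in streams with deletions, for all $K\le m/c$.*

*The same is true of the unlabelled problem if $H$ is a core, an even cycle, or a biclique $K_{s,t}$ with $s,t\ge2$.*

A *core* is a graph all of whose endomorphisms are automorphisms. Cliques, odd cycles and almost all graphs are cores (Hell & Nešetřil, 2004). Balancing the two terms gives a bound that does not depend on $T$.

**Corollary 1.4.** *With the best threshold, every $H$ can be counted in one pass and $\tilde O(m^{\sigma/(\sigma+1)})$ space. In settings 2 and 3 of Theorem 1.3 this is optimal, even if the threshold is chosen knowing $T$ up to a constant factor.*

When $T$ is small the best threshold is below $1$, so the oracle reports whether an edge is in any copy. If thresholds must be at least $1$, then $K=\min(T,m^{\sigma/(\sigma+1)})$ gives space $\tilde O(m/T^{1/\sigma}+m^{\sigma/(\sigma+1)})$. Table 1 uses this form.

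**Table 1.** Comparison with earlier bounds. Here $\mathrm{dom}(H)$ is the domination number.

| Pattern | Previous results | This paper (one pass, oracle) |
|---|---|---|
| 4-cycle | $\tilde O(T^{1/3}+m/T^{1/3})$, one pass, oracle (Chen et al., 2022); $\tilde O(m/\sqrt T)$, three passes (Lüderssen et al., 2026a) | $\tilde O(m/\sqrt T+m^{2/3})$ |
| 5-cycle, 6-cycle | $\Omega(m)$, constant passes, no oracle (Kallaugher et al., 2019) | $\tilde O(m/T^{1/3}+m^{3/4})$ |
| any $H$ | $\tilde O(m/T^{1/\tau^*})$, bounded degree (Kallaugher et al., 2018) | $\tilde O(m/T^{1/\sigma}+m^{\sigma/(\sigma+1)})$, with $\sigma=k-\mathrm{dom}(H)$ for almost all $H$ |

#### 1.1.2 Noisy Oracles

We use two error models of Chen et al. (2022), who analyzed them for triangles. Let $\kappa\geq1$ be a constant.

- A *noisy oracle* with threshold $\rho$ marks $e$ with probability between $1-\kappa\rho/N_e$ and $\kappa N_e/\rho$.
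- An *$(\alpha,\beta)$ value oracle* outputs $\tilde N_e\ge0$ with $\mathbb E\tilde N_e\le\alpha N_e+\beta$ and $\Pr[\tilde N_e<N_e/\lambda-\beta]\le\kappa \exp(-\lambda)$ for all $\lambda\ge1$. This adapts their definition for adjacency lists.

**Theorem 1.5.** *Theorem 1.2 holds with a noisy oracle. Given an $(\alpha,\beta)$ value oracle and a constant-factor estimate of $T$, space $\tilde O\big(m^{1-1/\sigma}(1+\alpha+m\beta/T)^{1/\sigma}\big)$ suffices.*

#### 1.1.3 No Oracle

Let $\Delta_E=\max_eN_e$. Write $\Gamma(C)$ for the set of neighbors of $C$ outside $C$. Let $\sigma_0$ be the maximum of $\tau(C)$ over the connected sets $C$ for which $\Gamma(C)$ is independent.

**Theorem 1.6.** *Under the promise $\Delta_E\le T/K$, one pass and $\tilde O(m/K^{1/\sigma_0})$ space suffice without an oracle. For labelled patterns and for cores, $\Omega(m/K^{1/\sigma_0})$ bits are necessary in the three settings of Theorem 1.3, with integrality now referring to $\sigma_0$.*

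For triangles this is known (Pagh & Tsourakakis, 2012; Kallaugher & Price, 2017). For four cycles, the one-pass algorithm of Lüderssen et al. (2026b) also assumes that no vertex or wedge is heavy. The two exponents can differ: $K_{s,t}$ has $\sigma=s+t-2$ but $\sigma_0=\max(s,t)$. So knowing all heavy edges is weaker than having none.

**Scope.** Our bounds are worst case over $T$. The specialized bounds of Chen et al. remain better for triangles when $T>m^{2/3}$ and for four cycles when $T>m$. We leave open the lower bound for the remaining unlabelled patterns, and for non-integral patterns with large $K$ and no deletions. The polylogarithmic factors are large, and we report no experiments.

**Related Techniques.** Alternating between removing heavy items and subsampling comes from frequency moment estimation (Indyk & Woodruff, 2005; Braverman & Ostrovsky, 2013). Sampling vertices according to a fractional cover is due to Kallaugher et al. (2018). Sampling them at several scales appears in Kallaugher & Price (2017) and Lüderssen et al. (2026a). Our new step is a recursion over connected subsets of $H$ that changes the cover midway, together with a potential that is preserved across the change.

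The lower bound uses a parity game in the style of Verbin & Yu (2011). It has one player per edge and a product inequality, as in Kallaugher et al. (2018), and hubs, as in Kallaugher & Price (2017). Deletions play the role they have in Dark & Konrad (2020). Unlike the bound of Kallaugher et al. (2018), ours is not restricted to sketches.

**Preliminaries.** Constants may depend on $H$, and $\tilde O$ hides a factor $(\epsilon^{-1}\log n)^{O(1)}$. We assume that $n$ and $m$ are large and that $1/n\le\epsilon\le1/(2k)$. With deletions, $m$, $T$ and $N_e$ refer to the final graph, the stream has polynomial length, and the oracle answers consistently on each pair. The *type* of an edge between $V_u$ and $V_v$ is $uv$.

## 2 Subgraph Counting in the Arbitrary Order Model

Our algorithms with predictions are all instances of one statement, in which the predictor supplies a sampling rate for each edge.

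**Theorem 2.1.** *Suppose that each edge arrives with a number $p_e\in[0,1]$, and that*
$$\sum_{e:\ p_e<1,\ N_e>0}\frac{N_e^2}{p_e^{\sigma}}\le c_0T^2\qquad\text{and}\qquad\sum_ep_e\le s$$
*for a known constant $c_0$ and a known $s\ge1$. Then one pass and $\tilde O(s)$ space suffice to $(1\pm\epsilon)$-approximate $T$ with probability $9/10$, even with deletions.*

We give the idea here and the proof in Appendix B. Suppose first that no vertex lies in a noticeable fraction of the copies. Take an optimal cover $y$ for $C=V(H)$, and keep each vertex of $V_v$ with probability $4^{-y_v}$. The number of edges falls by a factor of $4$. The number of copies falls by the predictable factor $4^{\tau(C)}\le4^\sigma$. We would like to repeat this until the graph fits in memory.

Heavy vertices may emerge at any stage, so we count and remove them before each step. Once a heavy vertex is fixed as the image of $v$, the number of copies through it is a *product* over the components of $C-v$. Each factor is a smaller problem of the same kind. It has its own cover, and it continues from the sampling rate already reached. An edge carries the same fraction of a factor as of the product, so light edges stay light up to a polylogarithmic loss. The factors are estimated separately, which is why $\sigma$ is a maximum over connected sets.

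The heavy vertices are unknown during the stream. But the sampling steps depend only on the class of the fixed vertex and the stage at which it is fixed. There are polylogarithmically many such choices, and we prepare for all of them in one pass.

## 3 Lower Bound

Take a set $C$ that attains $\sigma$, and represent each vertex outside $C$ by a single hub. The hard graph has about $K$ copies of $H$, disjoint apart from the hubs. The oracle marks just the edges between hubs, so it reveals nothing.

Each edge of an optimal packing of $C$ belongs to a player, who encodes about $m$ random bits as edges of that type. A final player proposes $K$ copies. Each is present exactly when a parity of one bit per player takes a prescribed value. With $S$ bits of memory, the information available about one such parity is $O((S/m)^\sigma)$. Hence $K(S/m)^\sigma=\Omega(1)$. Appendix C gives the proof.

## References

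- N. Alon. On the number of subgraphs of prescribed type of graphs with a given number of edges. *Israel J. Math.*, 1981.
- C. Boldrin and F. Vandin. Fast and accurate triangle counting in graph streams using predictions. arXiv:2409.15205, 2024.
- V. Braverman and R. Ostrovsky. Generalizing the layering method of Indyk and Woodruff. *APPROX-RANDOM*, 2013.
- V. Braverman, R. Ostrovsky and D. Vilenchik. How hard is counting triangles in the streaming model? *ICALP*, 2013.
- J. Y. Chen, T. Eden, P. Indyk, H. Lin, S. Narayanan, R. Rubinfeld, S. Silwal, T. Wagner, D. P. Woodruff and M. Zhang. Triangle and four cycle counting with predictions in graph streams. *ICLR*, 2022.
- J. Dark and C. Konrad. Optimal lower bounds for matching and vertex cover in dynamic graph streams. *CCC*, 2020.
- P. Hell and J. Nešetřil. *Graphs and Homomorphisms*. Oxford University Press, 2004.
- P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.
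- J. Kallaugher, M. Kapralov and E. Price. The sketching complexity of graph and hypergraph counting. *FOCS*, 2018.
- J. Kallaugher, A. McGregor, E. Price and S. Vorotnikova. The complexity of counting cycles in the adjacency list streaming model. *PODS*, 2019.
- J. Kallaugher and E. Price. A hybrid sampling scheme for triangle counting. *SODA*, 2017.
- I. Kremer, N. Nisan and D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 1999.
- S. Lüderssen, S. Neumann and P. Peng. Near-optimal four-cycle counting in graph streams. arXiv:2604.00828, 2026a.
- S. Lüderssen, S. Neumann and P. Peng. Four-cycle counting in low-degeneracy graph streams. arXiv:2606.17732, 2026b.
- R. Pagh and C. Tsourakakis. Colorful triangle counting and a MapReduce implementation. *Inf. Process. Lett.*, 2012.
- A. Schrijver. *Combinatorial Optimization*. Springer, 2003.
- E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.

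## A The Parameter $\sigma$

Let $\partial C$ be the set of vertices of $C$ with a neighbor outside $C$. A cover must give each of them weight at least $1$, so
$$\tau(C)=|\partial C|+\tau^*(H[C\setminus\partial C]).$$
We use two classical facts (Schrijver, 2003). Every graph has an optimal fractional vertex cover with values in $\{0,\frac12,1\}$. It also has a fractional matching of the same value, supported on vertex-disjoint edges and odd cycles.

For each $C$, fix an optimal cover $y^C$ with values in $\{0,\frac12,1\}$. A *packing* of $C$ consists of one edge leaving $C$ at each vertex of $\partial C$, together with vertex-disjoint edges and odd cycles inside $C\setminus\partial C$. These are its *pieces*. An edge has weight $1$ and an $r$-cycle has weight $r/2$. Then $\tau(C)$ is the largest weight of a packing.

**Lemma A.1.** *We have $\sigma\le k-\mathrm{dom}(H)$. If some minimum dominating set has a connected complement, then equality holds and $H$ is integral.*

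*Proof.* Given a packing, let $Q$ consist of $\partial C$, one end of each edge piece inside $C$, and the vertices $v_1,v_3,\dots,v_r$ of each cycle piece $v_1\cdots v_r$. Then $|Q|$ is at least the weight of the packing, and the complement of $Q$ is dominating. Conversely, if $C$ is the complement of a dominating set, then $\partial C=C$ and $\tau(C)=|C|$. ∎

This gives $\sigma(K_k)=k-1$, and $\sigma(K_{s,t})=s+t-2$ for $s,t\ge 2$. It also applies to almost every $H$, since a random graph has domination number $O(\log k)$ and connectivity $\Omega(k)$ with high probability.

In the $k$-cycle, a path on $j<k$ vertices has value $1+\lfloor j/2\rfloor$, and the whole cycle has value $k/2$. So cycles are integral, with $\sigma=\lceil k/2\rceil$.

Finally, suppose that $C$ meets both sides of $K_{s,t}$ and $\Gamma(C)$ is independent. Then $C$ contains one whole side, which covers every edge. Omitting a vertex of the smaller side puts the larger side in $\partial C$. Hence $\sigma_0=\max(s,t)$.

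## B Omitted Proofs from Section 2

We first treat the labelled problem. Let $\Lambda=\lceil\log_2n\rceil$. Suppose that each edge has a *level* $\ell_e\in\{0,\dots,\ell\}$, where $\ell\le\Lambda$. For a large constant $c_1$, set
$$B=10^k,\qquad q=\lceil c_1\Lambda/\epsilon^2\rceil,\qquad\delta=\frac{\epsilon}{16Bqk\Lambda},\qquad\gamma=\frac{\delta^2}{20}.$$

A *task* $I=(C,\psi,U,j)$ consists of a connected set $C$, a fixed vertex $\psi(u)\in V_u$ for each $u\in\Gamma(C)$, domains $U_v\subseteq V_v$ for $v\in C$, and a time $j\le\ell$. A *solution* is a tuple in $\prod_{v\in C}U_v$ that, together with $\psi$, maps every edge meeting $C$ to an edge of $G$. Let $N(I)$ be the number of solutions, and let $N_e(I)$ be the number that use $e$. The *potential* of the task is
$$W(I)=\sum_{e:\ \ell_e>j}N_e(I)^2\,4^{\sigma(\ell_e-j)}.$$

**Algorithm 1.** $\mathrm{Estimate}(C,\psi,U,j)$ returns the median of $O(\log n)$ independent *runs*. Each run works on its own copy of $U$, as follows.

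1. Set $\hat X=0$ and $\lambda=1$.
2. For $i=j,\dots,\ell-1$:
   - **Peel.** For each $v\in C$ in turn:
     - For each $a\in U_v$, test whether $a\psi(u)$ is an edge of level at most $i$ for every neighbor $u\notin C$ of $v$. If not, set $\hat N(a)=0$. Otherwise set
     $$\hat N(a)=\prod_D\mathrm{Estimate}\big(D,\ \psi\cup\{v\mapsto a\},\ U|_D,\ i\big),$$
     where $D$ ranges over the components of $H[C-v]$. An empty product is $1$.
     - Remove from $U_v$ the $q$ vertices with the largest $\hat N(a)$, or all vertices if there are fewer. Add $\lambda\hat N(a)$ to $\hat X$ for each one removed.
   - **Thin.** For every $v\in C$, keep each vertex of $U_v$ with probability $4^{-y^C_v}$. Multiply $\lambda$ by $4^{\tau(C)}$.
3. Return $\hat X$ plus $\lambda$ times the number of remaining solutions.

Each thinning step uses a fresh pairwise independent hash function for each class. Within a run, the recursive calls for one triple $(i,v,D)$ share their random seeds across all $a$. Different triples use independent seeds. The root task is $(V(H),\emptyset,(V_v)_v,0)$.

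**Lemma B.1.** *The root call can be evaluated, with $\tilde O(1)$ extra space, from a sample that contains each edge $e$ with probability $\tilde O(4^{-\ell_e})$. Membership in the sample depends only on $e$, $\ell_e$ and $\tilde O(1)$ random bits.*

*Proof.* The seeds are arranged in a tree of depth at most $k$ and degree $O(\log^2n)$, which does not depend on $G$. A *position* is a run in this tree together with a time $i$. There are $\tilde O(1)$ positions.

Consider a position with set $C$ and time $i$. Exactly $i$ thinning steps lie on the path to it from the root, and each is performed for a set $C'\supseteq C$. Store $e$ at this position if its type meets $C$, if $\ell_e\le i$, and if each endpoint survives those of the $i$ steps that apply to its class. Every $y^{C'}$ covers the type of $e$. So $e$ is stored here with probability at most $4^{-i}\le4^{-\ell_e}$.

At this position the algorithm asks only whether certain pairs are edges of level at most $i$. This includes step 3, where $i=\ell$. Each such pair has a type meeting $C$. Each of its endpoints either lies in a current domain or lay in one when it was fixed, and a class is not thinned further along the path once it is fixed. So the answer is yes exactly when the pair is stored here.

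Finally, a domain is described by hash functions and $\tilde O(1)$ removed vertices, and the $q$ largest estimates can be maintained while scanning it. ∎

**Lemma B.2.** *Let $I$ be a fixed task with $|C|=d$. With probability at least $1-n^{-3}$, the output $\hat N$ satisfies both of the following.*

*(a) $\hat N\le10^dN(I)$.*

*(b) If $W(I)\le\gamma^dN(I)^2$, then $e^{-d\epsilon}N(I)\le\hat N\le e^{d\epsilon}N(I)$.*

*Proof.* We use induction on $d$. For $d=1$ the same argument applies with no recursive calls. By a Chernoff bound, it suffices to show that one run satisfies each claim with probability at least $0.8$.

A run makes at most $\Lambda k^2n$ recursive calls. The task passed to a call is independent of that call's seeds. So with probability at least $0.99$, all the calls satisfy (a) and (b). Denote this event by $\mathcal E$.

Write $N_0=N(I)$ and $W_0=W(I)$. At any moment of the run, let $N$, $N_e$ and $W$ refer to the current domains and time. Let $N(a)$ be the number of current solutions through $a$. If $a$ passes the test, then $N(a)=\prod_DN(I_D)$, where the $I_D$ are the tasks called for $a$. Hence on $\mathcal E$ every estimate satisfies
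$$\hat N(a)\le10^{d-1}N(a).\tag{1}$$

Let $X$ be $\lambda N$ plus the sum of $\lambda N(a)$ over the peeled vertices, each term taken at the time of removal. Peeling leaves $X$ unchanged. Thinning preserves its expectation, since a solution survives with probability $4^{-\tau(C)}$. So $X$ is a nonnegative martingale that starts at $N_0$. By (1), on $\mathcal E$ the output is at most $10^{d-1}$ times the final value of $X$. Markov's inequality now gives (a) with probability at least $0.89$.

For (b) we may assume $N_0>0$.

*The potential.* Let $N'_e$ be the value of $N_e$ after a thinning step. Then
$$\mathbb E[N_e'^2]\le N_e\,\mathbb E[N'_e]=4^{-\tau(C)}N_e^2.$$
Advancing the time multiplies each weight in $W$ by at most $4^{-\sigma}\le4^{-\tau(C)}$, while $\lambda^2$ grows by $4^{2\tau(C)}$. Peeling can only decrease $W$. So $\lambda^2W$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $0.9$ we have throughout the run
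$$\lambda N\le X\le20N_0\qquad\text{and}\qquad\lambda^2W\le20W_0.\tag{2}$$

*Large vertices are estimated accurately.* Assume $\mathcal E$ and (2). Call $a$ *large* if $\lambda N(a)\ge\delta N_0$ when it is examined. At that moment,
$$W\le20\gamma^dN_0^2/\lambda^2\le\gamma^{d-1}N(a)^2.\tag{3}$$
Every tested pair $a\psi(u)$ is an edge used by $N(a)$ solutions. If its level exceeded $i$, then $W\ge4^\sigma N(a)^2$, contradicting (3). So $a$ passes the test.

Each solution of $I_D$ extends to $N(a)/N(I_D)$ current solutions through $a$. Therefore
$$\frac{W(I_D)}{N(I_D)^2}\le\frac W{N(a)^2}\le\gamma^{d-1}\le\gamma^{|D|}.$$
Claim (b) thus applies to every factor, and $\hat N(a)$ is within a factor $e^{(d-1)\epsilon}\le2$ of $N(a)$.

*Thinning has small variance.* Still assuming $\mathcal E$ and (2), consider a vertex $a$ that remains after its class is peeled. By (1), $\hat N(a)\le BN/q$. If $a$ is large, it follows that
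$$\lambda N(a)\le40BN_0/q.\tag{4}$$
If $a$ is not large, (4) holds because $\delta\le40B/q$. Peeling other classes only lowers $N(a)$. So (4) holds for all vertices just before each thinning step.

Solutions with no common vertex in the classes of $C$ survive independently. Therefore, whenever $\lambda N\le20N_0$ and (4) hold before a thinning step, the conditional variance of the step in $X$ is at most
$$4^{\tau(C)}\lambda^2\sum_{v\in C}\sum_{a\in U_v}N(a)^2\le800\,k\,4^kBN_0^2/q.$$
Stop $X$ before the first thinning step at which one of these conditions fails. The stopped martingale has variance $O(\Lambda N_0^2/q)$. For large $c_1$, Chebyshev's inequality puts its final value within $\epsilon N_0/8$ of $N_0$ with probability at least $0.95$. On $\mathcal E$ and (2), it is never stopped.

*Conclusion.* All these events hold together with probability at least $0.84$. At most $qk\Lambda$ vertices are peeled. Those that are not large contribute at most $qk\Lambda B\delta N_0=\epsilon N_0/16$ to the output, and at most that much to $X$. Every other term is correct within a factor $e^{(d-1)\epsilon}$. The output therefore lies between
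$$e^{-(d-1)\epsilon}(1-3\epsilon/16)N_0\qquad\text{and}\qquad e^{(d-1)\epsilon}(1+3\epsilon/16)N_0,$$
which proves (b). ∎

*Proof of Theorem 2.1.* We may assume $c_0\ge1$. Put $\ell=\Lambda$ and $A=c_0\gamma^{-k}(B/\epsilon)^2=\tilde O(1)$. Let $\ell_e$ be the largest $i\in\{1,\dots,\ell\}$ with $4^iAp_e\le1$, or $0$ if there is none.

Then $4^{-\ell_e}\le4Ap_e+n^{-2}$. By Lemma B.1 and Markov's inequality, the sample has size $\tilde O(s)$ with probability $0.99$. With deletions, we feed the updates to sampled pairs, tagged with their levels, into an exact sparse recovery sketch of that capacity.

If $\ell_e>0$, then $p_e<1$ and $4^{\sigma\ell_e}\le p_e^{-\sigma}/A$. So the root task has
$$W\le\gamma^k(\epsilon T/B)^2.\tag{5}$$
Lemma B.2(b) settles the labelled problem after rescaling $\epsilon$.

For the unlabelled problem, assign classes by a uniform $k$-wise independent map $\chi:V(G)\to V(H)$. Discard the edges whose type is not an edge of $H$. The number $T_\chi$ of labelled copies satisfies $0\le T_\chi\le T$ and $\mathbb ET_\chi=|\mathrm{Aut}(H)|k^{-k}T$. No $N_e$ increases, so (5) still holds.

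If $T_\chi\ge\epsilon T/B$, then Lemma B.2(b) applies. Otherwise Lemma B.2(a) bounds the estimate by $\epsilon T$. In both cases $T_\chi$ is estimated within $O(\epsilon T)$. We average over $O(\epsilon^{-2})$ independent maps $\chi$, apply Chebyshev's inequality, and rescale. ∎

### B.1 Perfect and Noisy Oracles

*Proof of Theorems 1.2 and 1.5.* The perfect oracle is a noisy oracle. Given a noisy oracle with $\rho=T/K$, set $p_e=1$ for marked edges and $p_e=K^{-1/\sigma}$ for the others. Since $\sum_eN_e=|E(H)|T$,
$$\mathbb E\sum_{e\text{ unmarked}}N_e^2K\le\kappa\rho K\sum_eN_e=O(T^2),\qquad\mathbb E\sum_ep_e\le\frac\kappa\rho\sum_eN_e+\frac m{K^{1/\sigma}}.$$
The last expression is $O(K+m/K^{1/\sigma})$.

Given a value oracle and $T'=\Theta(T)$, set $p_e=\min\{1,((\tilde N_e+\beta)/T')^{1/\sigma}\}$. When $N_e>0$, the tail bound gives $\mathbb E[N_e/(\tilde N_e+\beta)]\le1+\kappa$. So the first sum in Theorem 2.1 has expectation $O(T^2)$. By Jensen's inequality,
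$$\mathbb E\sum_ep_e\le m\left(\frac{\alpha|E(H)|T+2\beta m}{mT'}\right)^{1/\sigma}.$$

In both cases, Markov's inequality gives the hypotheses of Theorem 2.1 with probability $9/10$. ∎

### B.2 No Oracle

*Proof of the upper bound in Theorem 1.6.* Set $p_e=K^{-1/\sigma_0}$ for all edges. The promise gives $\sum_eN_e^2/p_e^{\sigma_0}\le|E(H)|T^2$. All edges receive the same level, and we take $\ell$ to be this level.

The test in the peeling step now fails whenever $v$ has a neighbor outside $C$. Since $\Gamma(D)\subseteq\Gamma(C)\cup\{v\}$, every task that is called has an independent $\Gamma(C)$. The analysis used only that $\sigma\ge1$ and that $\tau(C)\le\sigma$ for the tasks called. It therefore holds with $\sigma_0$ in place of $\sigma$. ∎

## C Omitted Proofs from Section 3

Fix a set $C$ and a packing that attain $\sigma$, without cycles if possible. Let $F$ be the set of edges in its pieces. Sections C.1 and C.2 apply equally to $\sigma_0$.

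### C.1 Slots and Queries

**Lemma C.1.** *Every vertex of a cycle piece lies on an edge outside $F$. Moreover, we may assume that some edge $f^*\notin F$ meets $C$.*

*Proof.* Suppose that a vertex $z$ of an $r$-cycle piece has degree $2$ in $H$. Then $C-z$ is connected, and $\Gamma(C-z)=\Gamma(C)\cup\{z\}$ is independent if $\Gamma(C)$ is. Replace the cycle by the two edges at $z$ and a perfect matching of the $r-3$ cycle vertices not on those edges. This gives a packing of $C-z$ that is heavier by $1/2$, a contradiction.

Now suppose that $F$ contains every edge meeting $C$. Then there are no cycle pieces, so every vertex of $C$ has degree $1$. Since $k\ge3$, the set $C$ is a single leaf and $\sigma=1$. We may then use $C=V(H)$ with any one edge as the packing. ∎

Let $L$ and $M$ be integers. For a large constant $c_2$, assume that $M\ge c_2L$, and that $M\ge(c_2L)^{c_2}$ if there is a cycle piece. We give each $v\in C$ a set of *names*. We give each $f\in F$ a set $\Omega_f$ of *slots*, where a slot assigns names to the vertices of $f\cap C$. A random *query* $\phi$ assigns names to all of $C$, independently across pieces, so that each restriction $\phi_f$ is a slot.

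- For an edge piece, the names are $[M]$. There are $M$ slots, and slot $a$ gives the name $a$ to each end in $C$. The query picks a uniform slot.
- A vertex in no piece gets a uniform name in $[M]$.
- For a cycle piece $v_1\cdots v_r$, the names are $[b]$. Each edge $v_jv_{j+1}$ uses a slot set $\Omega\subseteq[b]^2$ chosen below. The query is uniform among the tuples with $(a_j,a_{j+1})\in\Omega$ for all $j$ modulo $r$.

Two queries $\phi,\phi'$ *conflict* if they agree at some vertex, or if $(\phi_u,\phi'_v)$ or $(\phi'_u,\phi_v)$ is a slot of an edge $uv$ of a cycle piece.

**Lemma C.2.** *We can choose $b$ and $\Omega$ so that $M\le|\Omega_f|\le4M$ for all $f$ and the following hold.*

*(a) Two independent queries conflict with probability at most $1/(100L)$.*

*(b) If each $g_f:\Omega_f\to[0,1]$ has average at most $p$, then $\mathbb E\prod_{f\in F}g_f(\phi_f)\le O(p^\sigma)+1/(1000L)$.*

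*Proof.* Let $\theta=1/(1000kL)$ and $b=\lceil\sqrt{2M/\theta}\rceil$. Put each pair in $\Omega$ independently with probability $\theta$. By Hoeffding's inequality, the number of pairs in a given rectangle deviates from its mean by more than $2b^{3/2}$ with probability at most $2e^{-8b}$. There are $4^b$ rectangles, so we can fix $\Omega$ with no such deviation.

Let $\nu=\mathbf 1_\Omega/\theta$ and $\eta=2/(\theta\sqrt b)$. For uniform $a,a'$ and all $h,h':[b]\to[0,1]$, bilinearity gives
$$\big|\mathbb E\,(\nu(a,a')-1)h(a)h'(a')\big|\le\eta.\tag{6}$$
Put $\zeta=\eta\theta^{-2k}$. Taking $c_2$ large makes $L\zeta$ smaller than any prescribed constant. In particular, $M\le|\Omega|\le4M$.

We use (6) through the following *replacement rule*. Consider an average, over independent uniform names, of a product of $[0,1]$-valued functions of single names and at most $2k+1$ functions of distinct pairs of names, each with values in $[0,1/\theta]$. Replacing one factor $\nu$ by $1$ changes the average by at most $\zeta$. To see this, fix all other names and apply (6).

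On a cycle piece, the query has density $\prod_j\nu(a_j,a_{j+1})$ divided by a normalizer. By the rule, the normalizer is $1\pm O(\zeta)$. Apply the rule to two disjoint cycles and one pair joining them. It shows that a given mixed pair $(\phi_u,\phi'_v)$ is a slot with probability at most $2\theta$. Two queries agree at a given cycle vertex with probability at most $2\theta^{-k}/b=O(\zeta)$, and at any other vertex with probability $1/M$. A union bound gives (a).

For (b), we may assume $p\le1$. An edge piece contributes a factor of at most $p$. The pieces are independent and their weights sum to $\sigma$. So it suffices to bound the factor of an $r$-cycle by $O(p^{r/2}+\zeta)$. This is a sparse form of a bound of Alon (1981).

Let $G_j=g_j\nu$ be the function on the $j$th edge, extended by zero outside $\Omega$. Then $\mathbb EG_j\le2p$. We must bound $\mathbb E\prod_jG_j(a_j,a_{j+1})$. Call $a_j$ *high* if $\mathbb E_{a'}G_j(a_j,a')>\sqrt p$. At each position, at most a $2\sqrt p$ fraction of the names are high.

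For the tuples in which all names are high, bound each $G_j$ by $\nu$ and apply the rule. They contribute at most $(2\sqrt p)^r+r\zeta$.

For the tuples in which $a_1$ is not high, bound $G_2,G_4,\dots,G_{r-1}$ by $\nu$ and replace these factors by $1$. Now $a_2$ occurs only in $G_1$, and averaging over it gives at most $\sqrt p$. The factors $G_3,G_5,\dots,G_r$ involve disjoint pairs. So these tuples contribute at most $\sqrt p\,(2p)^{(r-1)/2}+r\zeta$. The other $r-1$ positions are symmetric. ∎

### C.2 The Hard Instances

Call a labelled graph an *$L$-instance* if each class outside $C$ is a single vertex (a *hub*), every other vertex lies in at most one copy, and $L\le T\le2L$.

**Lemma C.3.** *In each setting of Theorem 1.3, with $L$ in place of $K$, any one-pass algorithm that $(1\pm\frac1{10})$-approximates $T$ with probability $2/3$ on $L$-instances with at most $m$ edges uses $\Omega(m/L^{1/\sigma})$ bits.*

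*Proof.* Let $m_0=\lfloor m/c_3\rfloor$ for a large constant $c_3$. In settings 1 and 2, take $M=m_0$. In setting 3, take $M=\max\{m_0,\lceil(c_2L)^{c_2}\rceil\}$. These choices meet the assumptions of Section C.1 when $c$ is large.

*The input.* Draw the following independently:

- uniform strings $x_f\in\{0,1\}^{\Omega_f}$ for $f\in F$;
- sets $R_f\subseteq\Omega_f$ that contain each slot independently with probability $m_0/M$;
- queries $\phi^1,\dots,\phi^L$.

A query is *retained* if it conflicts with no other. Let $L'$ be the number of retained queries. By Lemma C.2(a), $L'\ge L/2$ with probability at least $0.98$. For retained $i$, let $Y_i=\bigoplus_fx_f(\phi^i_f)$. A fair coin decides whether a string $w$ equals $Y$ or its complement.

Let $Z$ consist of the queries, the sets $R_f$, and the bits at all slots that are neither queried nor in $R_f$.

*The stream.* For $v\in C$, the class $V_v$ contains a vertex $(a,\xi)$ for every name $a$ and *state* $\xi\in\{0,1\}^F$. Given an edge $f$ meeting $C$, names for $f\cap C$ and a state determine an edge of type $f$. Its ends in $C$ have those names and that state, and an end outside $C$ is the hub.

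One after another, the players $f\in F$ insert the edge for every slot $\omega\in\Omega_f$ and every state with $\xi_f=x_f(\omega)$. A referee, who knows only $Z$ and $w$, then does the following.

1. Delete the edges of all slots that are neither queried nor in $R_f$. If $M=m_0$, there are none.
2. For each retained $i$ and each $f\notin F$ meeting $C$, insert the edges with the names given by $\phi^i$. Use all states if $f\ne f^*$, and the states of parity $w_i$ if $f=f^*$.
3. Insert all edges between hubs, and add $L$ copies of $H$ that use the hubs and otherwise new vertices.

The expected number of edges at the end is $O(m_0+L)$. So there are at most $m$ with probability at least $0.99$.

*The copies.* Since $C$ is connected, the new vertices of step 3 lie only in the $L$ added copies. Consider any other copy. Its vertices in the classes of $C$ share one state $\xi$. Its edge of type $f^*$ has the names of some retained query $i$.

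This agreement with $\phi^i$ spreads along every edge inside $C$. For a referee's edge, the reason is that retained queries have distinct names. For an edge piece, both ends have the same name. For an edge of a cycle piece, the other end lies on a referee's edge by Lemma C.1. It thus has the name of a retained query, and that query is $i$ because $i$ has no conflicts.

So the copy agrees with $\phi^i$ on all of $C$. The players' edges force $\xi_f=x_f(\phi^i_f)$ for every $f$, and $f^*$ then forces $Y_i=w_i$. Conversely, each retained $i$ with $Y_i=w_i$ gives exactly one copy. The graph is therefore an $L$-instance, with $T=L+L'$ if $w=Y$ and $T=L$ otherwise.

*A correct algorithm learns about $Y$.* Suppose that the algorithm uses $S$ bits. Its output determines the coin with probability at least $2/3-0.03>5/8$. Fix its randomness so that this remains true. Let $\Pi$ list its memory states after each player.

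The output is a function of $(\Pi,Z,w)$. So $(\Pi,Z,Y)$ and $(\Pi,Z,\bar Y)$ are at total variation distance at least $1/4$. By symmetry, each is at distance at least $1/8$ from $(\Pi,Z)$ followed by $L'$ uniform bits. Writing $\mathsf H$ for entropy in bits, Pinsker's inequality gives
$$\mathbb E[L']-\mathsf H(Y\mid\Pi,Z)\ge1/32.\tag{7}$$

*A small memory cannot.* The *bias* of a bit $x$ is $\mathbb E(-1)^x$. For a bit with bias $\mu$, the deficit $1-\mathsf H(x)$ lies between $\mu^2/2$ and $\mu^2$. By the chain rule, the left side of (7) is a sum of $L$ terms. The $i$th is the expected deficit of $Y_i$ given $\Pi$, $Z$ and the earlier bits of $Y$, counted only when $i$ is retained.

Fix $i$. Condition on the other queries, and let $D_f$ be the set of their slots. Condition also on a value of $\Pi$, and write its probability as $2^{-d}$. Each player's step depends only on the incoming memory state and on $x_f$. So the strings $x_f$ are now independent, and each is uniform on a set of density at least $2^{-d}$. The sets $R_f$ and the query $\phi^i$ keep their original distributions and remain independent of the strings.

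Put $R'_f=R_f\setminus D_f$. For $\omega\notin D_f$, let $\mu_f(\omega)$ be the bias of $x_f(\omega)$ given the bits of $x_f$ outside $R'_f\cup\{\omega\}$. Let $g_f(\omega)=\mathbb E\,\mu_f(\omega)^2$, averaged over $R_f$ and $x_f$. Set $g_f=0$ on $D_f$.

Reveal the sets $R_f$, the query $\phi^i$, and each $x_f$ outside $R'_f\cup\{\phi^i_f\}$. If $i$ is retained, this determines $Z$ and all other bits of $Y$, so it can only increase the expected deficit. The bias of $Y_i$ is then $\prod_f\mu_f(\phi^i_f)$. By independence across $f$, the $i$th term is at most $\mathbb E_\phi\prod_fg_f(\phi_f)$.

For a fixed $R_f$, the bits in $R'_f$ have entropy at least $|R'_f|-d$ given the rest of $x_f$. Subadditivity gives $\sum_{\omega\in R'_f}\mathbb E\,\mu_f(\omega)^2\le2d$. Conditioned on containing $\omega$, the set $R_f$ is distributed as $R_f\cup\{\omega\}$. Averaging over $R_f$ therefore yields
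$$\frac{m_0}M\sum_{\omega\in\Omega_f}g_f(\omega)\le2d.$$
So $g_f$ has average at most $2d/m_0$, and Lemma C.2(b) applies.

Since $\Pi$ has $|F|S$ bits, $\Pr[d>|F|S+u]\le2^{-u}$ for all $u\ge0$. Hence $\mathbb E\,d^\sigma=O(S^\sigma)$. Summing over $i$ and using (7),
$$\frac1{32}\le L\cdot O\big((S/m_0)^\sigma\big)+\frac1{1000}.$$
This proves the lemma. ∎

The next lemma supplies the additive term $K$.

**Lemma C.4.** *For a small constant $\epsilon$, labelled counting in one insertion-only pass needs $\Omega(t)$ bits on graphs with $O(t)$ edges and $T=\Theta(t)$ in which every edge lies in a copy.*

*Proof.* In the Index problem, Alice holds $x\in\{0,1\}^t$ and sends one message to Bob, who holds $j$ and must output $x_j$. This takes $\Omega(t)$ bits (Kremer et al., 1999).

Fix an edge $uv$ and a third vertex $z$ of $H$. Alice inserts $t$ disjoint blocks. Each is $H$ with both $u$ and $v$ replaced by two twins. In block $i$, one designated edge of the four of type $uv$ is present only if $x_i=1$. The block has $3+x_i$ copies. Alice sends the memory state and the Hamming weight $|x|$.

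Bob adds $t$ twins of $z$ to block $j$. Every edge lies in a copy, and $T=3t+|x|+t(3+x_j)\le8t$. For $\epsilon<1/16$, the estimate reveals $x_j$. ∎

### C.3 Completing the Lower Bounds

*Proof of Theorem 1.3.* Take $L=\lceil K\rceil$. In an $L$-instance, an edge whose type meets $C$ has $N_e\le1\le T/K$, and an edge between hubs has $N_e=T$. The oracle's answers thus depend only on the type and can be simulated. Lemma C.3 gives $\Omega(m/K^{1/\sigma})$.

Next, for $K$ above a constant, apply Lemma C.4 with $t=\Theta(K)$ small enough that $T<K$. The oracle marks every edge, so $\Omega(K)$ bits are needed. This settles the labelled problem.

Suppose that $H$ is a core. Any embedding of $H$ into a labelled graph, composed with the class map, is an automorphism. So labelled and unlabelled copies coincide.

For an even cycle, take $C=V(H)$ with a perfect matching. For a biclique, let $C$ omit one vertex from each side. There are no cycle pieces. Hence, once the hubs are removed from the graph built in Lemma C.3, each component has at most one vertex per class. An unlabelled copy stays connected when the hubs are removed. For the biclique this is because the graph is bipartite, with the hubs on opposite sides. So every unlabelled copy is a labelled one, and Lemma C.3 carries over.

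It remains to replace Lemma C.4 for these two families. To *hang* a copy on an edge is to add a copy of $H$ that contains the edge and otherwise uses new vertices. Hanging keeps a graph bipartite and creates exactly one new copy. Indeed, a $k$-cycle through a new vertex must use the whole new path, and a biclique cannot be separated by at most one vertex from each side.

Alice takes $t$ disjoint pairs. For each $i$ with $x_i=1$, she inserts pair $i$ as an edge and hangs a copy on it. Bob hangs $t$ copies on pair $j$ without inserting that pair. He then hangs one more copy on each edge he has just inserted. Every edge lies in a copy, and
$$T=|x|+t(|E(H)|-1)+tx_j.$$
For a small constant $\epsilon$, Bob recovers $x_j$ as before. ∎

*Proof of Corollary 1.4.* For the upper bound, take $K=m^{\sigma/(\sigma+1)}$ in Theorem 1.2.

For the lower bound, let $t=\lceil m^{\sigma/(\sigma+1)}\rceil$. Let $\rho$ be the threshold chosen under the promise $T=\Theta(t)$. If $\rho<1$, the oracle marks every edge in Lemma C.4, which gives $\Omega(t)$. Otherwise choose $L\in\{t,3t\}$ with $\rho\notin[L,2L]$. On $L$-instances the oracle's answers depend only on the type, so Lemma C.3 gives $\Omega(m/t^{1/\sigma})=\Omega(t)$. ∎

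*Proof of the lower bound in Theorem 1.6.* Apply Lemma C.3 with $L=\lceil K\rceil$ and a set $C$ that attains $\sigma_0$. Keep only the hubs in $\Gamma(C)$. Replace each component of $H-\Gamma(C)$ other than $C$ by $L$ disjoint copies attached to these hubs. This adds $O(L)$ known edges and multiplies $T$ by a known power of $L$.

Since $\Gamma(C)$ is independent, every edge now has an end that is not a hub. Each such vertex lies in at most a $1/L$ fraction of the copies. So $\Delta_E\le T/K$, and the algorithm needs $\Omega(m/K^{1/\sigma_0})$ bits. Cores are handled as in Theorem 1.3. ∎
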